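\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
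\allowdisplaybreaks

\title{Exact Generation with Short-Run Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short-run Langevin dynamics (SRLD) starts from noise, follows the gradient of one time-independent energy, and stops at a fixed time $T$, usually long before it mixes. It is the sampler behind many trained energy-based models. The available explanations of its success assume that some energy makes its output match the data. We prove that such an energy exists. On a torus or a smooth bounded domain of any dimension, SRLD reaches every positive $C^{1,\alpha}$ density exactly, from every initial law and at every prescribed time $T>0$. On the Euclidean space we obtain the same conclusion for smooth targets under a Poincar\'e inequality and a finite R\'enyi divergence, and a state-dependent clock extends it to heavy tails. We also show that, for any fixed $T$, the estimating equation of short-run training has with high probability a root whose output attains the minimax rate of density estimation over a Sobolev class. The proofs rest on a time-change estimate, by which a single snapshot of a gradient diffusion bounds its drift.
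\end{abstract}

\section{Introduction}

Fix a state space $E$, a noise distribution $p$ and a run length $T>0$. Each energy $U:E\to\R$ defines the \textit{short-run Langevin dynamics} (SRLD)
\begin{equation}\label{eq:srld}
 dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim p,\qquad 0\le t\le T,
\end{equation}
with reflection at the boundary if $E$ has one. Write $\rho_t^U$ for the law of $X_t$. Given a data density $q$, we study the equation
\begin{equation}\label{eq:problem}
 \rho_T^U=q
\end{equation}
in the unknown $U$.

This equation comes from the training of \textit{energy-based models} (EBMs). The likelihood gradient of a model $e^{-U_\theta}$ involves an expectation under the model, which is often replaced by an expectation under $\rho_T^{U_\theta}$. Given data $Z_1,\dots,Z_n$, the parameter then moves in the direction
\begin{equation}\label{eq:update}
 \int_E\nabla_\theta U_\theta\,d\rho_T^{U_\theta}-\frac1n\sum_{i=1}^n\nabla_\theta U_\theta(Z_i).
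\end{equation}
Nijkamp et al.\ \cite{NHZW,NHHZW} found that after such training the short run produces realistic samples, although the equilibrium of the learned energy does not. They interpret the procedure as moment matching. Decelle et al.\ \cite{DFS} reported a similar effect for restricted Boltzmann machines. Agoritsas et al.\ \cite{ACDS} showed that, when \eqref{eq:update} vanishes, the statistics of the data are reproduced at the run length used in training. These explanations begin with a zero of \eqref{eq:update}. With unlimited data and model capacity, such a zero is a solution of \eqref{eq:problem}. If $p=q$, which is the setting of \textit{contrastive divergence}, then $U=-\log q$ is a solution, and a sharp statistical theory is available \cite{GHG}. If the chain starts from noise, we know of no general theorem giving a solution, and of no convergence rate for the generated law.

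Exact generation is well understood when the drift may depend on time, as in Schr\"odinger bridges and diffusion models; see, e.g., \cite{TR}. Recent experiments question the need for this dependence \cite{SJZH,WD}. For deterministic dynamics, De Nitti and Fern\'andez-Real \cite{DFR} construct time-independent transport fields, which can be very irregular even in one dimension. \textit{Beckmann transport models} \cite{BTM} use a time-independent field and stop each trajectory at its own hitting time. In probability theory, Cox, Hobson and Ob{\l}\'oj \cite{CHO} construct a time-homogeneous diffusion with a given law at an exponential time. The case of a deterministic time was solved in \cite{EHJT,Noble}. These three results are one-dimensional, and their unknown is the speed measure, not an energy.

Equation \eqref{eq:problem} asks one scalar function to match one density, at a fixed noise level and a fixed time, so it leaves no freedom for a geometric construction. It is a nonlinear inverse parabolic problem with final data. The classical theory of such problems relies on smallness or monotonicity conditions \cite{Isakov}, and neither is available when $T$ is far below the mixing time. This leads to our question: can SRLD generate a given distribution exactly, however short the run? We show that it can.

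The paper makes four contributions.
\begin{enumerate}[leftmargin=2em]
\item On a torus or a smooth bounded domain, we solve \eqref{eq:problem} for every dimension, every $T>0$, every initial law and every positive $q\in C^{1,\alpha}$ (Theorem~\ref{thm:compact}). No convexity, mixing or smallness condition is imposed.
\item On $\R^d$, we solve \eqref{eq:problem} when $q$ is smooth and satisfies a Poincar\'e inequality, and some R\'enyi divergence of $p$ from $q$ is finite (Theorem~\ref{thm:whole}). The solution obeys an explicit bound, polynomial in these two quantities and otherwise free of the dimension. All Gaussian-smoothed bounded data are covered, and so are Student-type data once a clock is added (Corollary~\ref{cor:examples}).
\item For Fourier features on the torus, we prove that \eqref{eq:update} has a zero with high probability, and that the zero of least norm generates at the minimax rate $n^{-\beta/(2\beta+d)}$ (Theorem~\ref{thm:learning}). The run length affects only the constants.
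\item Our main tool is a bound on the drift of a gradient diffusion in terms of its law at time $T$, uniformly over the initial law (Proposition~\ref{prop:snapshot}). It follows from an extension to all moments of an inequality known in stochastic thermodynamics (Proposition~\ref{prop:clock}).
\end{enumerate}

Section~\ref{sec:main} states the three theorems, and Section~\ref{sec:apriori} derives the a priori estimates. Existence is proved in Section~\ref{sec:existence} and the statistical result in Section~\ref{sec:statistics}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Main Results}\label{sec:main}

Let $d\ge1$ and $\alpha\in(0,1)$. The symbol $K$ denotes either the torus $\TT^d=\R^d/\mathbb Z^d$ or the closure of a bounded connected open subset of $\R^d$ with $C^\infty$ boundary. The state space $E$ is $K$ or $\R^d$. We identify measures with their Lebesgue densities.

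We fix a positive function $a\in C^\infty(E)$, called the clock, and consider
\begin{equation}\label{eq:sde}
 dX_t=-a(X_t)\nabla U(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t-\mathbf n(X_t)\,dL_t .
\end{equation}
Here $\mathbf n$ is the outward normal and $L$ is the boundary local time; the last term is absent if $E$ has no boundary. The case $a\equiv1$ is \eqref{eq:srld}. In general \eqref{eq:sde} is a random time change of \eqref{eq:srld}, as in the anchored dynamics of \cite{GNZZ}. Our proof on $\R^d$ uses nonconstant clocks even when the given clock is constant. The generator is
\begin{equation}\label{eq:generator}
 \cL f=a(\Delta f-\nabla U\cdot\nabla f)=\pi^{-1}\nabla\cdot(\pi a\nabla f),\qquad \pi:=e^{-U}/a,
\end{equation}
and the semigroup is $P_t=P_t^U$. We do not normalize $\pi$.

Given a positive density $q$, define the \textit{distortion} $h$ and the operator $\cS$ by
\begin{equation}\label{eq:distortion}
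 h:=U+\log(aq),\qquad \cS f:=q^{-1}\nabla\cdot(qa\nabla f).
\end{equation}
Then $\pi=qe^{-h}$ and $\cL=\cS-a\nabla h\cdot\nabla$. Thus $h$ is constant exactly when $q$ is the equilibrium of \eqref{eq:sde}.

\subsection{Constrained dynamics}

On a compact state space, only positivity and mild regularity of the target are needed.

\begin{theorem}[Exact generation on a compact space]\label{thm:compact}
Let $E=K$ and $T>0$, and let $q\in C^{j,\alpha}(K)$, $j\ge1$, be a positive probability density. For every probability measure $p$ on $K$, there is $U\in C^{j,\alpha}(K)$ with $\rho_T^U=q$. Its distortion belongs to $C^{j+1,\alpha}(K)$. If $q$ is smooth, then $U$ can be taken smooth.
\end{theorem}

\begin{remark}[Neural energies]
By \eqref{eq:girsanov-kl} below, every $V\in C^{1,\alpha}(K)$ satisfies $\KL(q\,\|\,\rho_T^V)\le\frac T4\norm a_\infty\norm{\nabla U-\nabla V}_\infty^2$. Hence any class of smooth networks that is dense in $C^1(K)$ gives a universal short-run generator in KL divergence, for each fixed $T$ and $p$.
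\end{remark}

\subsection{Unconstrained dynamics}

On $\R^d$, the next two conditions take the place of compactness.

\begin{assumption}\label{ass:main}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item There is $C_P<\infty$ such that $\Var_q(f)\le C_P\int_Ea\abs{\nabla f}^2q\,dx$ for all bounded $f\in C^1(E)$.
\item The law $p$ has a positive continuous density, and for some $\lambda\ge2$,
\[
 D:=\log\norm{p/q}_{L^{\lambda/(\lambda-1)}(q)}<\infty .
\]
\end{enumerate}
\end{assumption}

The number $\lambda D\ge0$ is the R\'enyi divergence of order $\lambda/(\lambda-1)$, and this order may be arbitrarily close to one.

\begin{theorem}[Exact generation on $\R^d$]\label{thm:whole}
Let $E=\R^d$ and $T>0$, and let $q$ be a smooth positive probability density. Suppose that Assumption~\ref{ass:main} holds and that $a(x)\le c_a(1+\abs x^2)$. Then there is $U\in C^\infty(\R^d)$ such that the solution of \eqref{eq:sde} with $X_0\sim p$ does not explode on $[0,T]$ and $X_T\sim q$. With $k=D+1$, its distortion satisfies
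\begin{equation}\label{eq:whole-bound}
 \left(\int_{\R^d}a\abs{\nabla h}^2q\,dx\right)^{1/2}
 \le\sqrt{2C_P}\left(\frac{16\lambda^3k^2C_P}{T^2}+\frac{5\sqrt\lambda\,k}{T}\right).
\end{equation}
\end{theorem}

For $a\equiv1$, the left side of \eqref{eq:whole-bound} is the $L^2(q)$ distance between the drift and the score of the data.

\subsection{Learning from samples}

Let $E=\TT^d$ and $a\equiv1$, and let $p$ be a smooth positive density, such as the uniform one. Let $V_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. For the linear model $U\in V_N$, the vector \eqref{eq:update} vanishes if and only if
\begin{equation}\label{eq:estimating}
 \int_{\TT^d}\phi\,\rho_T^U\,dx=\frac1n\sum_{i=1}^n\phi(Z_i)\qquad\text{for all }\phi\in V_N .
\end{equation}
We write $H^s$ for the Sobolev space with norm $\norm f_{H^s}^2=\sum_{m\in\mathbb Z^d}(1+\abs m^2)^s|\hat f(m)|^2$.

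\begin{theorem}[Minimax rate at any run length]\label{thm:learning}
Let $\beta>1+d/2$, $M>0$ and $T>0$, and set $N=\lceil n^{1/(2\beta+d)}\rceil$. There are constants $R_1,C,n_0$, depending only on $d,\beta,M,p,T$, with the following property. Let $n\ge n_0$, and let $Z_1,\dots,Z_n$ be independent samples from a density $q$ with $\norm{\log q}_{H^\beta}\le M$. With probability at least $1-e^{-N^d}$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item equation \eqref{eq:estimating} has a root $U\in V_N$ with $\norm U_{H^\beta}\le R_1$;
\item every such root, and in particular every root of least $H^\beta$ norm, satisfies
\[
 \norm{\rho_T^U-q}_{L^2}\le Cn^{-\beta/(2\beta+d)} .
\]
\end{enumerate}
\end{theorem}

This is the classical minimax rate for densities of smoothness $\beta$; see, e.g., \cite{Tsybakov}.

\section{Time Change and A Priori Estimates}\label{sec:apriori}

Throughout this section $E=K$ and $U\in C^{1,\alpha}(K)$. Neumann conditions are void on the torus. For a random variable, $\norm\cdot_k$ is its $L^k$ norm.

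\subsection{Standard tools}

We use the following facts. See \cite[Chapter~IV]{LSU} and \cite{Lieberman} for the parabolic estimates and \cite{ADN} for the elliptic one.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3em]
\item Equation \eqref{eq:sde} has a unique weak solution, which is reversible with respect to $\pi$. For $f\in C(K)$, the function $P_tf$ is continuous on $[0,\infty)\times K$. For $t>0$ it is a classical solution of $\partial_tu=\cL u$ with the Neumann condition.
\item If $U\in C^{j,\alpha}(K)$ and $t>0$, then $\norm{P_tf}_{C^{j+1,\alpha}}\le C\norm f_\infty$, with $C$ uniform over bounded sets of $U$ in $C^{j,\alpha}$.
\item For $1<r<\infty$ and $f\in C^2(K)$ with the Neumann condition, $\norm f_{W^{2,r}}\le C(\norm{\cS f}_{L^r}+\norm f_{L^r})$, with $C$ uniform over bounded sets of $\log q$ in $C^1$.
\end{enumerate}

Girsanov's theorem gives two bounds that hold for every initial law:
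\begin{align}
 \KL(\rho_T^U\,\|\,\rho_T^V)&\le\tfrac T4\norm a_\infty\norm{\nabla U-\nabla V}_\infty^2,\label{eq:girsanov-kl}\\
 \int_K(\rho_\delta^U)^2dx&\le C_\delta\exp\left(\tfrac\delta2\norm a_\infty\norm{\nabla U}_\infty^2\right).\label{eq:girsanov-l2}
\end{align}
Here $C_\delta\ge1$ is an upper bound for the transition density at time $\delta>0$ of the process with zero energy. To obtain \eqref{eq:girsanov-l2}, bound its left side by $C_\delta\int(\rho_\delta^U)^2/\rho_\delta^0\,dx$. This integral is at most the second moment of the Girsanov density, whose kernel has squared norm $a\abs{\nabla U}^2/2$.

By \eqref{eq:girsanov-kl} and Pinsker's inequality, $P_T^Uf$ depends continuously, in the supremum norm, on $(U,f)$ in the norm of $C^1\times C$. By \eqref{eq:girsanov-l2}, $P_\delta$ maps $L^1(\pi)$ boundedly into $L^2(\pi)$, and by symmetry it maps $L^2(\pi)$ into $L^\infty$. Hence $\norm f_\infty$ may be replaced by $\norm f_{L^1(\pi)}$ in (F2).

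Finally, if $\E e^\xi\le1$, then $\PP(\xi>x)\le e^{-x}$, and therefore
\begin{equation}\label{eq:tail}
 \norm{\xi_+}_k\le\Gamma(k+1)^{1/k}\le k,\qquad k\ge1 .
\end{equation}

\begin{lemma}\label{lem:poincare}
Let $q\in C^{1,\alpha}(K)$ be a positive probability density satisfying Assumption~\ref{ass:main}(i). If $f\in C^2(K)$ satisfies the Neumann condition and $\int fq\,dx=0$, then $\norm f_{L^r(q)}\le rC_P\norm{\cS f}_{L^r(q)}$ for all $r\ge2$.
\end{lemma}

\begin{proof}
The operator $g\mapsto e^{t\cS}g-\int gq\,dx$ has norm at most $e^{-t/C_P}$ on $L^2(q)$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^r(q)$ is at most $2e^{-2t/(rC_P)}$. Insert this bound in $f=-\int_0^\infty e^{t\cS}\cS f\,dt$.
\end{proof}

\subsection{Changing the speed of the clock}

Let $X_0$ have a positive continuous density $\rho_0$. By reversibility, $\rho_t=\pi u_t$ with $u_t=P_t(\rho_0/\pi)$. Define the random variables
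\begin{equation}\label{eq:A-Sigma}
 A:=\int_0^T\left(a\abs{\nabla\log u_t}^2\right)(X_t)\,dt,\qquad
 \Sigma:=\log u_0(X_0)-\log u_T(X_T).
\end{equation}
The next estimate shows that the law can move quickly at time $T$ only if $\Sigma$ is large. Its constants do not depend on $U$, $a$ or $K$.

\begin{proposition}[Time-change estimate]\label{prop:clock}
We have $\E A=\E\Sigma$, and for every real $k\ge1$,
\begin{equation}\label{eq:clock}
 T^2\norm{\frac{\cL u_T}{u_T}}_{L^{2k}(\rho_T)}^2\le8k\left(\norm{\Sigma_+}_k+2k\right).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $u$ is a classical solution up to $t=0$. Indeed, we can apply that case on $[\delta,T]$ and let $\delta\downarrow0$, using monotone convergence for $A$ and bounded convergence for $\Sigma$. The identity $\E A=\E\Sigma$ is the time integral of
\[
 \frac d{dt}\int_Ku_t\log u_t\,\pi\,dx=-\int_Ka\abs{\nabla\log u_t}^2\rho_t\,dx .
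\]

\emph{Step 1: a representation of the time derivative.} Set
\[
 I:=\int_0^T\left(\sqrt{a/2}\;\nabla\log u_t\right)(X_t)\cdot dW_t .
\]
This stochastic integral has quadratic variation $A/2$. For $\phi\in C(K)$, let $\phi_t=P_{T-t}\phi$. It\^o's formula and the Neumann condition give
\[
 \phi(X_T)=\phi_0(X_0)+\int_0^T\left(\sqrt{2a}\,\nabla\phi_t\right)(X_t)\cdot dW_t .
\]
By the It\^o isometry and integration by parts,
\[
 \E[\phi(X_T)I]=\int_0^T\!\!\int_Ka\nabla\phi_t\cdot\nabla u_t\,\pi\,dx\,dt
 =-\int_0^T\!\!\int_K\phi_t\,\cL u_t\,\pi\,dx\,dt .
\]
The semigroup is symmetric and $P_{T-t}\cL u_t=\cL u_T$. So the last inner integral equals $\int_K\phi\,\cL u_T\,\pi\,dx$ for every $t$. As $\phi$ is arbitrary,
\begin{equation}\label{eq:representation}
 T\,\frac{\cL u_T}{u_T}(X_T)=-\E[I\mid X_T].
\end{equation}
A continuous martingale $M$ with $M_0=0$ satisfies $\norm{M_T}_r\le2\sqrt r\,\|\langle M\rangle_T^{1/2}\|_r$ for $r\ge2$ \cite{CK}. With Jensen's inequality, this bounds the left side of \eqref{eq:clock} by $\norm I_{2k}^2\le4k\norm A_k$.

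\emph{Step 2: moments of $A$.} Put $w_t=\sqrt{u_t}$ and $F_t=a\abs{\nabla\log u_t}^2$. The chain rule gives $\partial_tw=\cL w+\frac14Fw$, with the Neumann condition. By the Feynman--Kac formula,
\[
 w_T(x)=\E_x\left[w_0(X_T)\exp\left(\frac14\int_0^TF_{T-t}(X_t)\,dt\right)\right].
\]
Multiply by $w_T(x)\pi(x)$, integrate, and reverse time. Since $\int u_T\pi\,dx=1$, we obtain
\[
 1=\int_K\E_x\left[w_0(X_0)\,w_T(X_T)\,e^{A/4}\right]\pi(x)\,dx
  =\E\left[\frac{w_T(X_T)}{w_0(X_0)}\,e^{A/4}\right]=\E e^{A/4-\Sigma/2}.
\]
Now \eqref{eq:tail} gives $\norm A_k\le2\norm{\Sigma_+}_k+4k$. Together with Step 1, this proves \eqref{eq:clock}.
\end{proof}

\begin{remark}[Origin of the estimate]
Running the clock faster by a factor $1+\varepsilon$ has the same effect on the marginals as adding the drift $-\varepsilon a\nabla\log u$. Identity \eqref{eq:representation} is the derivative of the resulting Girsanov density at $\varepsilon=0$. This device comes from the theory of thermodynamic uncertainty relations \cite{DS,LGU,KS}. Its $L^2$ consequence, $T^2\int(\partial_t\rho_T)^2/\rho_T\,dx\le\E\Sigma/2$, is known in that literature; see \cite{NH}. Step 2 is a form of the pathwise entropy dissipation of \cite{FJ}. We need the higher moments to treat every dimension.
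\end{remark}

\subsection{One snapshot bounds the drift}

Suppose now that $\rho_T=q$ for a positive $q\in C^{1,\alpha}(K)$. Then $u_T=q/\pi=e^h$, so $h$ belongs to $C^{2,\alpha}(K)$ and satisfies the Neumann condition. Moreover,
\begin{equation}\label{eq:cancel}
 \frac{\cL u_T}{u_T}=\cL h+a\abs{\nabla h}^2=\cS h,
 \qquad
 \Sigma=\log\frac{\rho_0}{q}(X_0)+h(X_0)-h(X_T).
\end{equation}
The quadratic terms cancel in the first identity, and $\cS$ does not depend on $U$. Thus the left side of \eqref{eq:clock} is quadratic in $h$, while the right side grows only linearly. This is what closes the estimates.

\begin{proposition}[Snapshot bound]\label{prop:snapshot}
Let $\norm{\log q}_{C^{1,\alpha}}\le M$. Suppose that $\rho_T^U=q$ for some $U\in C^{1,\alpha}(K)$ and some positive continuous initial density. Then
\[
 \osc h+\norm{\nabla h}_{C^\alpha}\le C,
\]
where $\osc h=\max h-\min h$, and $C$ depends only on $K,a,\alpha,M,T$.
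\end{proposition}

\begin{proof}
Denote the left side by $m$, and fix $k\ge1$ with $2k>d/(1-\alpha)$. Since $q$ and $a$ are bounded above and below, Assumption~\ref{ass:main}(i) holds with a constant depending only on $K,a,M$. Apply Morrey's inequality, (F3) and Lemma~\ref{lem:poincare} to $h-\int hq\,dx$. This gives
\begin{equation}\label{eq:morrey}
 m\le C\norm{\cS h}_{L^{2k}(q)} .
\end{equation}
For $0<\delta\le T/2$, use Proposition~\ref{prop:clock} on the interval $[\delta,T]$. By \eqref{eq:cancel}, the corresponding variable $\Sigma$ is at most $\log\rho_\delta(X_\delta)+M+m$. Since $\E\rho_\delta(X_\delta)=\int\rho_\delta^2\,dx$, inequalities \eqref{eq:tail} and \eqref{eq:girsanov-l2} yield
\[
 \norm{\Sigma_+}_k\le k+\log C_\delta+\tfrac\delta2\norm a_\infty\norm{\nabla U}_\infty^2+M+m .
\]
Also $\norm{\nabla U}_\infty\le m+C$ by \eqref{eq:distortion}. Combining these bounds with \eqref{eq:clock}, \eqref{eq:cancel} and \eqref{eq:morrey}, we find
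\[
 m^2\le C'\left(1+\log C_\delta+m+\delta m^2\right),
\]
where $C'$ does not depend on $\delta$. The choice $\delta=\min\{T/2,1/(2C')\}$ bounds $m$.
\end{proof}

The gradient structure is essential here. On the torus, a divergence-free drift of any size preserves the uniform law.

\subsection{Explicit bounds}

Under Assumption~\ref{ass:main}, the estimate can be closed without Sobolev embeddings. The resulting constants do not involve the domain.

\begin{proposition}[Domain-free bound]\label{prop:explicit}
Let $q\in C^{1,\alpha}(K)$ be positive, and let Assumption~\ref{ass:main} hold. Suppose that $X_0\sim p$ and $\rho_T^U=q$, and shift $U$ so that $\int hq\,dx=0$. For every $k\ge\max\{1,D\}$,
\begin{equation}\label{eq:explicit}
 \norm{\cS h}_{L^{2k}(q)}\le\Lambda_k:=\frac{8\lambda^3k^2C_P}{T^2}+\frac{5\sqrt\lambda\,k}{T},
 \qquad
 \int_Ka\abs{\nabla h}^2q\,dx\le C_P\Lambda_k^2 .
\end{equation}
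Furthermore, $\E A$ is bounded in terms of $\lambda,k,C_P,T$ only.
\end{proposition}

\begin{proof}
Let $Y=\sup_{l\ge k}l^{-2}\norm{\cS h}_{L^{2l}(q)}$, which is finite because $\cS h$ is bounded. Fix $l\ge k$. The definition of $D$ says that
\[
 \E\exp\left(\frac{\log(p/q)(X_0)-\lambda D}{\lambda-1}\right)=1 .
\]
By \eqref{eq:tail}, the positive part of $\log(p/q)(X_0)$ has $L^l$ norm at most $\lambda D+(\lambda-1)l\le(2\lambda-1)l$. H\"older's inequality gives
\[
 \norm{h(X_0)}_l\le e^{D/l}\norm h_{L^{\lambda l}(q)}\le e\norm h_{L^{\lambda l}(q)},
 \qquad \norm{h(X_T)}_l\le\norm h_{L^{\lambda l}(q)} .
\]
Since $\lambda l/2\ge k$, Lemma~\ref{lem:poincare} gives $\norm h_{L^{\lambda l}(q)}\le\lambda l\,C_P(\lambda l/2)^2Y$. Using $e+1\le4$ and \eqref{eq:cancel}, we obtain
\begin{equation}\label{eq:sigma-bound}
 \norm{\Sigma_+}_l\le(2\lambda-1)l+\lambda^3l^3C_PY .
\end{equation}
Hence \eqref{eq:clock} yields $T^2\norm{\cS h}_{L^{2l}(q)}^2\le20\lambda l^2+8\lambda^3l^4C_PY$. Dividing by $l^4$ and taking the supremum, we get
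\[
 T^2Y^2\le20\lambda k^{-2}+8\lambda^3C_PY .
\]
This implies $k^2Y\le\Lambda_k$, and with it the first bound in \eqref{eq:explicit}. The second follows from $\int a\abs{\nabla h}^2q\,dx=-\int h\,\cS h\,q\,dx$ by the Cauchy--Schwarz and Poincar\'e inequalities. Finally, $\E A=\E\Sigma$ is bounded by \eqref{eq:sigma-bound} with $l=k$.
\end{proof}

\begin{remark}[A short run forces a wrong equilibrium]
Let $a\equiv1$ in Proposition~\ref{prop:explicit}. The curve $\rho_t$ has velocity $-\nabla\log u_t$, so the Benamou--Brenier inequality \cite{BB} gives $\E A\ge W_2^2(p,q)/T$. By \eqref{eq:cancel},
\[
 \osc h\ge\frac{W_2^2(p,q)}{T}-\KL(p\,\|\,q).
\]
Thus, for $p\ne q$ and small $T$, the ratio of the equilibrium density to the data density varies by a factor exponential in $1/T$. This is consistent with the poor long-run samples reported in \cite{NHHZW}.
\end{remark}

\section{Existence of the Energy}\label{sec:existence}

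We use the Leray--Schauder principle \cite{LS} in the following form. Let $B$ be a closed ball of positive radius centered at $0$ in a Banach space $\mathcal X$. Let $\Phi:B\times[0,1]\to\mathcal X$ be continuous with relatively compact range, and let $\Phi(\cdot,0)=0$. If no map $\Phi(\cdot,\sigma)$ has a fixed point on $\partial B$, then $\Phi(\cdot,1)$ has a fixed point in $B$.

\subsection{Constrained case}

Let $[f]$ denote $f$ minus its Lebesgue mean on $K$. For a positive continuous density $p$ and $\sigma\in[0,1]$, define
\begin{equation}\label{eq:G}
 G_\sigma(U):=\left[\log P_T^U\big((p/\pi)^\sigma\big)\right],\qquad\pi=e^{-U}/a .
\end{equation}
Then $G_0=0$. The parameter $\sigma$ moves the initial law from the equilibrium of $U$ to the noise $p$, as the next lemma shows.

\begin{lemma}\label{lem:fixed}
Let $q\in C^{1,\alpha}(K)$ be a positive probability density, $h\in C^{1,\alpha}(K)$ and $U=h-\log(aq)$. If $h=G_\sigma(U)$, then \eqref{eq:sde} started from the density proportional to $p^\sigma\pi^{1-\sigma}$ has law $q$ at time $T$.
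\end{lemma}

\begin{proof}
For this initial law, $u_0$ is a multiple of $(p/\pi)^\sigma$. So $u_T$ is a multiple of $e^h$, and $\rho_T=\pi u_T$ is a multiple of $q$. Both have mass one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
First let $p$ have a positive continuous density. On the space $\mathcal X=\{h\in C^{1,\alpha}(K):\int h\,dx=0\}$, set
\[
 \Phi(h,\sigma):=G_\sigma\big(h-\log(aq)\big).
\]
Let $h$ range over a ball. The functions $(p/\pi)^\sigma$ are then bounded above and away from zero, and so are their images under $P_T^U$. By (F2), the range of $\Phi$ is bounded in $C^{2,\alpha}$, hence relatively compact in $\mathcal X$. The map $\Phi$ is continuous into $C(K)$ by \eqref{eq:girsanov-kl}, and therefore into $\mathcal X$ by this compactness.

By Lemma~\ref{lem:fixed} and Proposition~\ref{prop:snapshot}, the fixed points of all the maps $\Phi(\cdot,\sigma)$ lie in one bounded subset of $\mathcal X$. The Leray--Schauder principle on a larger ball gives a fixed point $h$ of $\Phi(\cdot,1)$. By Lemma~\ref{lem:fixed}, $U=h-\log(aq)$ solves \eqref{eq:problem}.

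Proposition~\ref{prop:snapshot} bounds $\norm h_{C^{1,\alpha}}$ independently of $p$. Suppose that $\norm h_{C^{i,\alpha}}$ has such a bound for some $1\le i\le j$. Then so does $\norm U_{C^{i,\alpha}}$. Since $e^h=P_T(p/\pi)$ and $\norm{p/\pi}_{L^1(\pi)}=1$, the $L^1$ form of (F2) bounds $\norm h_{C^{i+1,\alpha}}$. By induction, $h$ is bounded in $C^{j+1,\alpha}$ independently of $p$.

For a general $p$, choose positive continuous densities $p_m\to p$ weakly, with solutions $U_m$ and distortions $h_m\in\mathcal X$. Along a subsequence, $h_m\to h$ in $C^2$, and $h\in C^{j+1,\alpha}$. If $q$ is smooth, this holds for every $j$. Put $U=h-\log(aq)$. For $\phi\in C(K)$, we have $P_T^{U_m}\phi\to P_T^U\phi$ uniformly, so
\[
 \int_K\phi\,q\,dx=\int_KP_T^{U_m}\phi\,dp_m\longrightarrow\int_KP_T^U\phi\,dp .
\]
Therefore $\rho_T^U=q$.
\end{proof}

\subsection{Unconstrained case}

We approximate $\R^d$ by balls. Restricting $q$ to a ball can worsen its Poincar\'e constant. A fast clock near the artificial boundary repairs this. Let $B_R$ be the open centered ball of radius $R$, let $K_R=\overline B_{R+2}$, and let $p_R,q_R$ be the normalized restrictions of $p,q$ to $K_R$.

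\begin{lemma}[A fast clock at the boundary]\label{lem:truncation}
In the setting of Theorem~\ref{thm:whole}, there is a smooth clock $a_R\ge a$ on $K_R$, equal to $a$ on $B_R$, such that $(q_R,a_R)$ satisfies Assumption~\ref{ass:main}(i) with constant $2C_P$.
\end{lemma}

\begin{proof}
Let $\Omega=\{R+1<\abs x<R+2\}$, and take $\chi\in C_c^\infty(B_{R+2})$ equal to one near $\overline B_{R+1}$. For $f\in C^1(K_R)$, let $\bar f$ be its mean on $\Omega$; if $d=1$, take the mean separately on each side of the origin. Then $\tilde f=\chi f+(1-\chi)\bar f$ is a bounded $C^1$ function on $\R^d$. The ordinary Poincar\'e inequality on the components of $\Omega$ gives a constant $c_R$ with
\begin{align*}
 \int_{K_R}(f-\tilde f)^2q\,dx&\le c_R\int_\Omega\abs{\nabla f}^2q\,dx,\\
 \int_{\R^d}a|\nabla\tilde f|^2q\,dx&\le\int_{B_{R+1}}a\abs{\nabla f}^2q\,dx+c_R\int_\Omega\abs{\nabla f}^2q\,dx .
\end{align*}
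Apply Assumption~\ref{ass:main}(i) to $\tilde f$. With $c=\int\tilde fq\,dx$, we get
\[
 \int_{K_R}(f-c)^2q\,dx\le2C_P\int_{B_{R+1}}a\abs{\nabla f}^2q\,dx+2c_R(C_P+1)\int_\Omega\abs{\nabla f}^2q\,dx .
\]
It suffices to choose $a_R\ge c_R(1+1/C_P)$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Theorem~\ref{thm:compact} gives a smooth solution $U_R$ for the data $(K_R,a_R,p_R,q_R)$. Normalize its distortion by $\int h_Rq_R\,dx=0$. The value of $D$ for $(p_R,q_R)$ converges to its value for $(p,q)$, so it is at most $D+1$ for large $R$. Thus Proposition~\ref{prop:explicit} applies with constant $2C_P$ and any $k\ge D+1$. All bounds below are uniform in large $R$.

\emph{Step 1: convergence of the energies.} Take $k\ge D+1$ with $k>d$. Proposition~\ref{prop:explicit} and Lemma~\ref{lem:poincare} bound $\cS h_R$ and $h_R$ in $L^{2k}$ on every fixed ball. The interior $W^{2,2k}$ estimate and Morrey's inequality then bound $h_R$ in $C^{1,1/2}_{\rm loc}$. In particular, $\pi_R=q_Re^{-h_R}$ is locally bounded below.

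The functions $u^R_t=\rho_t^{U_R}/\pi_R$ are positive, satisfy $\int u_t^R\pi_R\,dx=1$, and solve parabolic equations whose coefficients are locally uniformly bounded and elliptic. The local maximum estimate \cite{Lieberman} bounds them on compact subsets of $(0,\infty)\times\R^d$. Since $u_T^R=e^{h_R}$, interior Schauder estimates turn a bound on $h_R$ in $C^{i,1/2}_{\rm loc}$ into one in $C^{i+1,1/2}_{\rm loc}$. Hence $h_R\to h$ in $C^\infty_{\rm loc}$ along a subsequence. Set $U=h-\log(aq)$. Then \eqref{eq:whole-bound} follows from \eqref{eq:explicit} with $k=D+1$ and Fatou's lemma.

\emph{Step 2: a uniform exit estimate.} We use the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. Fix $\ell>1$. Let $\psi(x)=\vartheta(\log(1+\abs x^2))$, where $\vartheta$ is smooth, $0\le\vartheta'\le1$, $\vartheta(z)=z$ for $z\le\log(1+\ell^2)$, and $\vartheta$ is eventually constant. For large $R$, the function $\psi$ is constant outside $B_R$, and $a_R\abs{\nabla\psi}^2\le\kappa^2:=4c_a$.

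Let $X$ be the process on $K_R$, with generator $\cL$, and put $\hat X_t=X_{T-t}$. Define
\[
 M_t=\psi(X_t)-\psi(X_0)-\int_0^t\cL\psi(X_s)\,ds,
\]
and define $\hat M$ in the same way from $\hat X$. Then
\begin{equation}\label{eq:lz}
 2\big(\psi(X_t)-\psi(X_0)\big)=M_t-(\hat M_T-\hat M_{T-t}).
\end{equation}
When $X_0\sim p_R$, the process $M$ is a martingale with quadratic variation at most $2\kappa^2T$. Under the stationary law, the same holds for $\hat M$ in the filtration of $\hat X$. In that filtration, the law with $X_0\sim p_R$ has a density process proportional to $u^R_{T-t}(\hat X_t)$ with respect to the stationary law. By Girsanov's theorem,
\[
 \hat M_t-2\int_0^t\left(a_R\nabla\psi\cdot\nabla\log u^R_{T-s}\right)(\hat X_s)\,ds
\]
is therefore a martingale when $X_0\sim p_R$, with the same quadratic variation as $\hat M$. The subtracted term has total variation at most $2\kappa\sqrt{TA}$, and $\E A$ is bounded by Proposition~\ref{prop:explicit}. Doob's inequality and \eqref{eq:lz} now give $\E\sup_{t\le T}\abs{\psi(X_t)-\psi(X_0)}\le C$, with $C$ independent of $\ell$ and $R$. By Markov's inequality,
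\begin{equation}\label{eq:exit}
 \limsup_{R\to\infty}\PP\Big(\sup_{t\le T}\abs{X_t}\ge\ell\Big)
 \le\varepsilon_\ell:=\int_{\abs x\ge\sqrt\ell}p\,dx+\frac{C}{\log(1+\ell^2)-\log(1+\ell)},
\end{equation}
and $\varepsilon_\ell\to0$ as $\ell\to\infty$.

\emph{Step 3: the limit.} Stop each process when it first lies outside $B_\ell$. On $B_\ell$ the clocks agree and the drifts converge uniformly. Also $p_R\to p$ in total variation. By Girsanov's theorem, the stopped path laws on $[0,T]$ converge in total variation to that of \eqref{eq:sde} with energy $U$. By \eqref{eq:exit}, the limiting process leaves $B_\ell$ by time $T$ with probability at most $\varepsilon_\ell$, so it does not explode on $[0,T]$. Since $q_R\to q$, its law at time $T$ is within $2\varepsilon_\ell$ of $q$ in total variation. Letting $\ell\to\infty$ finishes the proof.
\end{proof}

\section{Statistical Analysis}\label{sec:statistics}

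We now prove Theorem~\ref{thm:learning}. A root of \eqref{eq:estimating} solves \eqref{eq:problem} exactly for its own output law. The snapshot bound therefore applies as long as this law stays near $q$. Fix $s$ and $\alpha$ with
\[
 \max\{1+d/2,\ \beta-1/2\}<s<\beta,\qquad0<\alpha<\min\{1,\ s-1-d/2\}.
\]
Then $H^s$ embeds in $C^{1,\alpha}$, and $H^{s+1/2}$ embeds compactly in $H^\beta$. We need two lemmas.

\begin{lemma}[Smoothing]\label{lem:smoothing}
For $U\in H^s$ and $\sigma\in[0,1]$,
\[
 \norm{G_\sigma(U)}_{H^{s+1/2}}\le C\left(1+\norm U_{H^s}\right),
\]
where $C$ depends only on $d,s,p,T$ and a bound on $\norm U_{C^1}$. Moreover, $(U,\sigma)\mapsto G_\sigma(U)$ is continuous from $H^s\times[0,1]$ to $H^\beta$.
\end{lemma}

\begin{proof}
For $r>0$ and smooth $F$, we have the product and composition estimates \cite[Section~2.8]{BCD}
\[
 \norm{fg}_{H^r}\le C\left(\norm f_\infty\norm g_{H^r}+\norm g_\infty\norm f_{H^r}\right),
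 \qquad
 \norm{F(f)}_{H^r}\le C(F,\norm f_\infty)\left(1+\norm f_{H^r}\right).
\]
Let $u_0=(pe^U)^\sigma$, so that $\norm{u_0}_{C^1}\le C$ and $\norm{u_0}_{H^s}\le C(1+\norm U_{H^s})$. The function $u_t=P_t^Uu_0$ is the solution of
\[
 u_t=e^{t\Delta}u_0-\int_0^te^{(t-\tau)\Delta}(\nabla U\cdot\nabla u_\tau)\,d\tau .
\]
It lies in $C([0,T];H^s)$ by Picard iteration, because $H^{s-1}$ is an algebra. For $t\le T$, the heat semigroup gains one derivative at cost $Ct^{-1/2}$, both in the supremum norm and in Sobolev norms. Gr\"onwall's inequality with this kernel first gives $\norm{\nabla u_t}_\infty\le C$. The product estimate then gives
\[
 \norm{\nabla U\cdot\nabla u_\tau}_{H^{s-1}}\le C\left(\norm{u_\tau}_{H^s}+\norm U_{H^s}\right),
\]
and a second use of Gr\"onwall's inequality yields $\norm{u_t}_{H^s}\le C(1+\norm U_{H^s})$. Since $e^{t\Delta}:H^{s-1}\to H^{s+1/2}$ has norm at most $Ct^{-3/4}$, the same bound holds for $\norm{u_T}_{H^{s+1/2}}$. The function $u_T$ lies between $\min u_0$ and $\max u_0$, so the composition estimate applies to $\log u_T$. Continuity follows from continuity in the supremum norm and interpolation.
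\end{proof}

Let $\mu_n$ be the empirical measure of the sample, let $\Pi_N$ be the Fourier projection onto $V_N$, and put $\eta=\norm{\Pi_N\mu_n-\Pi_Nq}_{L^2}$. Thus $\eta$ is the supremum of the empirical process over the $L^2$ unit ball of $V_N$. Functions in this ball are bounded by $b=(2N+1)^{d/2}$ and have variance at most $\norm q_\infty$. Also $\E\eta^2\le b^2/n$. Talagrand's inequality \cite{Bousquet} states that, with probability at least $1-e^{-x}$,
\[
 \eta\le C\left(\E\eta+\sqrt{\norm q_\infty x/n}+bx/n\right).
\]
Take $x=N^d$. We have $N^d/n\le CN^{-2\beta}$, and $N^d\le C\sqrt n$ because $\beta>d/2$. Hence, with probability at least $1-e^{-N^d}$,
\begin{equation}\label{eq:event}
 \eta\le C_1N^{-\beta},\qquad C_1=C_1(d,\beta,M).
\end{equation}

The second lemma fits an exponential family with base measure $e^h$. Its proof follows the argument of Barron and Sheu \cite{BS}.

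\begin{lemma}[Moment matching]\label{lem:matching}
Fix $R>0$ and assume \eqref{eq:event}. If $n\ge n_0(d,\beta,M,R)$, there is a continuous map $h\mapsto\hat U(h)$ from $\{\norm h_{H^\beta}\le R\}$ to $V_N$ such that $\hat q:=e^{h-\hat U(h)}$ is a probability density and
\[
 \Pi_N\hat q=\Pi_N\mu_n,\qquad\norm{\log\hat q}_{H^s}\le M+1,\qquad\|\hat U(h)\|_{H^\beta}\le C(d,\beta,M,R).
\]
\end{lemma}

\begin{proof}
Constants in this proof depend on $d,\beta,M,R$. Consider the strictly convex function $J(U)=\int U\,d\mu_n+\int e^{h-U}dx$ on $V_N$. Put $g=h-\log q$, $g_N=\Pi_Ng$ and $q_N=e^{h-g_N}=qe^{g-g_N}$. Then $\norm{g-g_N}_{L^2}\le CN^{-\beta}$ and $\norm{g-g_N}_{H^s}\le CN^{s-\beta}$. For large $n$, it follows that $q_N\ge c>0$ and $\norm{q-q_N}_{L^2}\le CN^{-\beta}$. For $v\in V_N$ with $\norm v_\infty\le1$,
\begin{align*}
 J(g_N+v)-J(g_N)
 &=\int v\,(d\mu_n-q\,dx)+\int v\,(q-q_N)\,dx+\int(e^{-v}-1+v)\,q_N\,dx\\
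 &\ge-CN^{-\beta}\norm v_{L^2}+\frac c{2e}\norm v_{L^2}^2 .
\end{align*}
For a large constant $C_2$, the last expression is positive on the sphere $\norm v_{L^2}=C_2N^{-\beta}$. On this sphere $\norm v_\infty\le bC_2N^{-\beta}\le1$ for large $n$. So $J$ has a unique minimizer $\hat U(h)=g_N+v$, with $\norm v_{L^2}\le C_2N^{-\beta}$. It is continuous in $h$ by the implicit function theorem.

The first-order condition is $\Pi_N\hat q=\Pi_N\mu_n$, which includes $\int\hat q\,dx=1$. Since $\norm v_{H^r}\le CN^r\norm v_{L^2}$ for $r\in\{s,\beta\}$, we have $\|\hat U(h)\|_{H^\beta}\le C$ and
\[
 \norm{\log\hat q-\log q}_{H^s}=\|g-\hat U(h)\|_{H^s}\le CN^{s-\beta}\le1
\]
for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
We first fix a radius. Suppose that $h\in H^\beta$ satisfies $h=G_\sigma(h-\log\hat q)$ for some $\sigma\in[0,1]$ and some probability density $\hat q$ with $\norm{\log\hat q}_{H^s}\le M+1$. Lemma~\ref{lem:fixed} and Proposition~\ref{prop:snapshot} bound $h$, and hence $h-\log\hat q$, in $C^1$. By Lemma~\ref{lem:smoothing} and interpolation,
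\[
 \norm h_{H^{s+1/2}}\le C\left(1+\norm h_{H^s}\right)\le C'\left(1+\norm h_{L^2}\right)+\tfrac12\norm h_{H^{s+1/2}} .
\]
Thus $\norm h_{H^\beta}\le R_0$, where $R_0$ depends only on $d,\beta,M,p,T$. Take $R=R_0+1$, let $n\ge n_0(d,\beta,M,R)$, and assume \eqref{eq:event}.

On the ball of radius $R$ in the mean-zero subspace of $H^\beta$, define $\Phi(h,\sigma)=G_\sigma(\hat U(h))$. By Lemmas~\ref{lem:smoothing} and~\ref{lem:matching}, this map is continuous and its range is bounded in $H^{s+1/2}$. Since $\hat U(h)=h-\log\hat q$, every fixed point has norm at most $R_0<R$. The Leray--Schauder principle gives $h=G_1(\hat U(h))$. By Lemma~\ref{lem:fixed}, $U=\hat U(h)$ satisfies $\rho_T^U=\hat q$. Therefore $\Pi_N\rho_T^U=\Pi_N\mu_n$, which is \eqref{eq:estimating}. The last bound of Lemma~\ref{lem:matching} supplies $R_1$. This proves (i).

For (ii), let $U$ be any root with $\norm U_{H^\beta}\le R_1$. The density $\rho_T^U$ is the normalization of $e^{G_1(U)-U}$, so Lemma~\ref{lem:smoothing} and the composition estimate bound it in $H^\beta$. Splitting into low and high frequencies and using \eqref{eq:estimating}, we obtain
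\[
 \norm{\rho_T^U-q}_{L^2}\le\eta+N^{-\beta}\norm{\rho_T^U-q}_{H^\beta}\le CN^{-\beta}\le Cn^{-\beta/(2\beta+d)} .\qedhere
\]
\end{proof}

\section{Explicit Examples}\label{sec:examples}

\subsection{Smoothed and heavy-tailed data}

Assumption~\ref{ass:main} holds for two common classes of targets, with no condition relating the noise to the data.

\begin{corollary}\label{cor:examples}
Let $p$ be any nondegenerate Gaussian on $\R^d$, and let $T>0$. The conclusion of Theorem~\ref{thm:whole} holds in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $a\equiv1$ and $q=\nu*\mathcal N(0,\tau^2I_d)$, where $\tau>0$ and $\nu$ is a compactly supported probability measure;
\item $d\ge2$, $a(x)=1+\abs x^2$ and $q(x)\propto e^{-g(x)}(1+\abs x^2)^{-(\gamma+1)}$, where $\gamma>d/2$ and $g$ is smooth and bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
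In both cases $q(x)\ge ce^{-C\abs x^2}$. Hence $\int p^{1+\varepsilon}q^{-\varepsilon}dx<\infty$ for small $\varepsilon>0$, which is Assumption~\ref{ass:main}(ii). Gaussian convolutions of compactly supported measures satisfy a Poincar\'e inequality \cite{BGMZ}, and this proves (i). In case (ii) with $g=0$, the Poincar\'e inequality with weight $1+\abs x^2$ is given in \cite[Proposition~6.1(i) and Section~6.2]{AWWZ}; see also \cite{BL}. A bounded $g$ multiplies its constant by at most $e^{\osc g}$.
\end{proof}

\subsection{A root that repels the usual update}

Our theorems concern the zeros of \eqref{eq:update}. They do not say that following \eqref{eq:update} finds one, and such a statement would need further assumptions.

Take $E=\R$, $a\equiv1$, $T=1$, $p=\mathcal N(-7,1)$, $q=\mathcal N(1,3)$ and $U_\theta(x)=\theta_1x+\theta_2x^2$. The law of $X_t$ is Gaussian, and its mean and variance satisfy
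\[
 \dot m=-\theta_1-2\theta_2m,\qquad\dot v=2-4\theta_2v .
\]
The final variance $v_1$ is strictly decreasing in $\theta_2$ and does not depend on $\theta_1$. The final mean $m_1$ is strictly decreasing in $\theta_1$. So $\theta^*=(-8,0)$ is the only solution of \eqref{eq:problem} in this family. There $m_t=-7+8t$ and $v_t=1+2t$. The population version of \eqref{eq:update} is the vector field $(m_1-1,\ v_1+m_1^2-4)$, whose Jacobian at $\theta^*$ is
\[
 \begin{pmatrix}-1&6\\-2&4\end{pmatrix}.
\]
Its eigenvalues are $(3\pm\mathrm i\sqrt{23})/2$, so the exact solution is repelling. The example also shows that on $\R^d$ the function $e^{-U}$ need not be integrable.

\section{Conclusion}\label{sec:conclusion}

A Langevin diffusion does not have to mix in order to generate a prescribed law. We proved that one time-independent energy suffices at every run length, on compact spaces from any initial law, and on $\R^d$ under Assumption~\ref{ass:main}. On the torus, the estimating equation of short-run training has a root that is minimax optimal as a generator. All three results follow from the fact that the law of a gradient diffusion at one time controls its drift.

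Several questions remain open. We have not proved that the solution of \eqref{eq:problem} is unique up to an additive constant. Our proof is topological and gives no efficient algorithm, and Section~\ref{sec:examples} shows that the usual update can fail locally. The distortion is bounded above at order $T^{-2}$ and below at order $T^{-1}$ as $T\to0$, and we do not know the correct order. Finally, the results are for continuous time, and exact generation by a fixed number of Euler steps is a separate problem.

\end{document}
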